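# A Phase Transition in the Training Time of Two-layer Max-Pooling Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Zhang and Zhu proved that stochastic gradient descent (SGD) teaches a two-layer max-pooling network to find a key pattern hidden among $k$ patches of dimension $d$. Their bound on the number of steps is roughly $4^k$. In this work we determine how far that bound can be improved, for opposite key patterns and a fixed number of filters. The answer changes abruptly at $k\approx2^{d/2}$. Below this point, order $4^k/(k^2d)$ steps are necessary and sufficient. Above it, the same algorithm reaches accuracy $1$ in $O(d)$ steps, so adding irrelevant patches makes training vastly faster. The reason is that the useless part of a filter performs a driftless random walk, which max pooling can make recurrent in any dimension. With mini-batches of $b$ examples from a single class, the transition moves to $k\approx(1+1/b)^{d/2}$. For $k=d$, such batches learn from polynomially many examples, whereas i.i.d. and class-balanced batches need exponentially many. We also find the limit law of the learning time in the fast phase.

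## 1 Introduction

A convolutional filter followed by max pooling learns only from the patch on which it responds most strongly. If one patch determines the label and the others are clutter, a random filter may rarely see the patch that matters. It is natural to ask what this costs in training time.

Yu, Zhang and Zhu [1] introduced a model in which this question is precise. An input consists of one key pattern and $k-1$ random non-key patterns. They showed that SGD aligns filters with the key pattern and eventually classifies perfectly. Their time bound grows like $4^{k/(1-2\sigma)}$ for any fixed $\sigma\in(0,\frac12)$. It comes from a race between the useful part of a filter, which grows at least like $2^{-k}t$, and the useless part, which grows at most like $\sqrt t$.

In this work we show that this race decides the training time only on one side of a sharp threshold. The selected patch is biased toward the filter that selects it, so the gradient noise is unusually strong in the radial direction. Once more than half of its variance is radial, the useless part of the filter returns close to zero by chance. The key pattern then wins the pooling and keeps winning. If less than half is radial, the useless part escapes, and we prove that the base $4$ in [1] is optimal.

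The radial fraction depends on $k$, on $d$, and on how labels are grouped into batches. All the batching rules we consider give unbiased estimates of the same gradient, yet their training times can differ exponentially.

### 1.1 Related Works

**Learning dynamics with pooling.** The closest work is [1]. We take from it the model, the decomposition of a filter, the second-moment bound on its useless part, and the final margin comparison. Brutzkus and Globerson [2] analyze layerwise gradient descent for max pooling, with finitely many orthogonal patterns and more than $8d^3$ filters. Gradient flow with sum pooling is studied in [3]. Levien and GrandPre [4] find phase transitions in the gradient flow of softmax pooling over exponentially many instances. Those transitions concern the mean gradient, while ours concerns its covariance. We know of no published lower bound on the training time in the model of [1], and no published improvement of its dependence on $k$.

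**Driftless random walks.** Georgiou, Menshikov, Mijatović and Wade [5, Theorem 2.3], building on Lamperti [6], classify zero-drift walks as recurrent or transient by comparing the radial variance with half the total variance. This criterion is theirs. Power Lyapunov functions for passage times [6, 7] and the hitting-time law of a Bessel process [8] are also classical. We prove the versions we need, because they must be uniform in the dimension and must allow for interaction with the key pattern.

**Gradient noise and batching.** Noise can attract SGD to invariant sets on which the noise vanishes [9]. Here the noise does not diminish as the filter shrinks. Separations between small-batch and full-batch training are known for specially constructed networks [10], and correlated inputs can help SGD learn juntas [11]. Single-class batches are used experimentally in [12].

## 2 Problem Setup

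### 2.1 Data Distribution and Network Architecture

Let $d\ge4$ and $k\ge2$, and fix a unit vector $p\in\mathbb R^d$. We use the case $p_+=-p_-=p$ of [1], which is the setting of its Theorems 1(1), 2 and 3.

**Definition 1 (The Clean Distribution $\mathcal D$).** The label $y$ is a uniform sign. The input has $k$ patches $x_1,\dots,x_k\in\mathbb R^d$. One of them is the key pattern $yp$. The other $k-1$ are uniform on the unit sphere of $p^\perp$, independently of each other and of $y$.

The network is
$$F(x)=\sum_{i=1}^h a_if(x;w_i),\qquad f(x;w)=\max\{0,\langle x_1,w\rangle,\dots,\langle x_k,w\rangle\}.$$
A patch is *activated* if it attains this maximum and the maximum is positive. The *accuracy* is $P\{yF(x)>0\}$ for a fresh example.

### 2.2 Learning Process

As in [1], the $a_i$ are independent uniform signs that are not trained, the filters start independently and uniformly on the unit sphere, and the loss is $-yF(x)$. A step with a fresh batch of $b$ examples is
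$$w_i\leftarrow w_i+\frac{\eta a_i}{b}\sum_{j=1}^b y_j\nabla_wf(x^{j};w_i).$$
The label vector $(y_1,\dots,y_b)$ may have any fixed law that is invariant under flipping all signs. The non-key patterns are drawn independently of it. Put
$$\lambda=\tfrac1b\,E(y_1+\dots+y_b)^2 .$$
Then $\lambda=0$ for class-balanced batches, $\lambda=1$ for i.i.d. batches, and $\lambda=b$ for single-class batches. The algorithm of [1] is the case $b=\lambda=1$.

For a filter with output weight $a$, write
$$w^{(t)}=\alpha_t\,ap+v_t,\qquad v_t\perp p,\qquad r_t=\|v_t\|.$$
Its *learning time* is $\tau=\min\{t:r_t\le\alpha_t/2\}$.

**Definition 2 (Effective Dimension).** Let $M$ be the largest inner product of the $k-1$ non-key patterns with a fixed unit vector in $p^\perp$, and let $M_+=\max\{M,0\}$. Define
$$\rho^2=\frac{\lambda(EM_+)^2+\operatorname{Var}M_+}{b},\qquad s^2=\rho^2+\frac{P\{M>0\}-EM_+^2}{b},\qquad \delta=\frac{s^2}{\rho^2}.$$

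Here $\rho^2$ and $s^2$ are the radial and total variances of the gradient noise caused by the non-key patterns. For an isotropic walk, $\delta$ would be the dimension of the space.

**Definition 3 (The Large-Size Regime).** This is any sequence of problems with $h$ fixed and
$$d,k\to\infty,\qquad \eta\to0,\qquad \log k=O(d),\qquad \log(bd/\eta)=o(k),$$
along which $\lambda(k^{2/d}-1)$ has a limit $\kappa\in[0,\infty]$.

**Proposition 1.** In the large-size regime, $\delta\to1+1/\kappa$ and $s^2\ge c/b$ for some $c>0$. If $\kappa<1$, then eventually $s^2\le2/b$. If $\kappa>0$, then $\rho^2\sim\lambda(1-k^{-2/d})/b$.

The critical value $\delta=2$ thus corresponds to $\kappa=1$, that is, to $k\approx(1+1/\lambda)^{d/2}$.

## 3 Main Results

We treat $\delta<2$ first and $\delta>2$ second. All proofs are in the Appendix.

### 3.1 Learning in the Recurrent Phase

**Theorem 1 (Fast Learning).** Fix $\delta_0\in[1,2)$ and $\gamma\in(0,2-\delta_0)$. There is a constant $C=C(\delta_0,\gamma)$ such that the following holds for all $d,k,b,h$ and all label laws with $\delta\le\delta_0$.

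(1) A filter started at any point with $\alpha_0\ge C\eta$ satisfies
$$P\{\tau>t\}\le C\Big(\frac{r_0}{\eta\rho\sqrt t}\Big)^{\gamma}.$$

(2) Let $\omega\in(0,\frac12)$ and $\eta\le 1/(C\sqrt d\log(1/\omega))$. With probability at least $1-2(7/8)^h-\omega$, the randomly initialized network has accuracy $1$ at every step
$$t\ge C\Big(\frac{\omega^{-2/\gamma}}{\eta^2\rho^2}+\frac{h^2}{\omega}\Big).$$

For $b=1$, the condition $\delta<2$ reads $E[M^2\mid M>0]>\frac12$, and it implies $\rho^2>\frac14$. The time bound then does not depend on $k$. For each fixed $d$ we have $\delta\to1$ as $k\to\infty$, so the theorem applies to all large $k$.

**Theorem 2 (Limit Law).** In the large-size regime, suppose that $\kappa>1$ and $\eta\sqrt d\to0$. Conditionally on $\alpha_0>0$,
$$\eta^2\rho^2\,\tau\ \longrightarrow\ \frac1{2\Gamma_\nu}\quad\text{in distribution},\qquad \nu=\frac12\Big(1-\frac1\kappa\Big),$$
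where $\Gamma_\nu$ is a Gamma variable with shape $\nu$ and scale $1$.

The limit has a tail of order $x^{-\nu}$, and $2\nu=\lim(2-\delta)$. Hence the time scale in Theorem 1(1) is optimal, and $\gamma$ cannot be taken above $2-\delta_0$.

### 3.2 Learning in the Transient Phase

**Theorem 3 (Matching Exponential Bounds).** In the large-size regime, suppose that $\kappa<1$, and put
$$t_*=\frac{4^k}{b\,k^2d}.$$
For every $\omega>0$ there is a constant $K$ such that the following holds far enough along the sequence.

(1) With probability at least $1-\omega$, at every step $t\le t_*/K$ all filters satisfy $|\alpha_t|/r_t\le K/\sqrt d$, and the accuracy is at most $\frac12+e^{-k/K}$.

(2) With probability at least $1-2^{1-h}-\omega$, the accuracy is $1$ at every step $t\ge Kt_*$.

The number of examples consumed is therefore of order $4^k/(k^2d)$, whatever the step size and batch size within this regime. Removing the noise does not give fast learning either.

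**Proposition 2.** In the large-size regime, for any $\kappa$ and any $\omega>0$, there is a constant $K$ such that eventually, with probability at least $1-\omega$, gradient descent on the population loss has accuracy at most $\frac12+e^{-k/K}$ for its first $e^{k/K}$ steps.

### 3.3 Examples

Fix $h$ and $\omega$, and take $\eta=c/\sqrt d$ with a sufficiently small constant $c$. Each statement below holds with probability at least $1-2(7/8)^h-\omega$.

**Adding clutter.** Run the algorithm of [1] with $k=\lceil2^{\beta d}\rceil$, so that $\kappa=4^\beta-1$. For $0<\beta<\frac12$, training takes $\Theta(4^k/(k^2d))$ steps, which is doubly exponential in $d$. For $\beta>\frac12$, it takes $O(d)$ steps.

**Regrouping the labels.** Let $k=d$, with $b$ at most polynomial in $d$.

| Batches | Examples needed for accuracy $1$ |
|---|---|
| i.i.d. or class-balanced | $\Theta(4^d/d^3)$ |
| single-class, $b\sim\kappa d/(2\log d)$, $0<\kappa<1$ | $\Theta(4^d/d^3)$ |
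| single-class, $b\sim\kappa d/(2\log d)$, $1<\kappa<\infty$ | $O(d^3/\log^2d)$ |

## 4 Extensions: Noisy Data and Empirical Loss

**Definition 4 (An $\epsilon$-Noisy Distribution).** Start from $\mathcal D$ and add to each non-key pattern a perturbation whose components along $p$ and in $p^\perp$ each have norm at most $\epsilon$. The non-key patterns and their perturbations are jointly independent of the label.

This covers the distribution $\mathcal D_\epsilon$ of [1]. It is shown there that $\mathcal D_\epsilon$ is learned when $\epsilon<2^{-2k-1}$, and that it is not linearly separable when $\epsilon\ge2/(k-1)$. These two ranges are disjoint. The next theorem reaches the second range, for example with $\epsilon=1/d$.

**Theorem 4 (Fast Learning from Noisy, Finite Data).** In the large-size regime, let $b=1$, $\kappa>1$, $\eta\sqrt d\to0$ and $\epsilon\sqrt d\to0$. Train on an $\epsilon$-noisy distribution, using either fresh examples or uniform draws from an i.i.d. training set $S$ with $|S|\eta^4\to\infty$. For every $\omega>0$ there is a constant $K$ such that eventually, with probability at least $1-2(7/8)^h-\omega$, the population accuracy at step $\lceil K/\eta^2\rceil$ is $1$.

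Thus $d^{1+o(1)}$ steps and $d^{2+o(1)}$ training examples suffice in this phase. Unlike Theorem 3 of [1], this statement concerns a specified step and not the limit $t\to\infty$.

## 5 Conclusion & Future Work

The exponential time bound of [1] has the optimal base when the gradient noise has effective dimension above $2$. When the effective dimension is below $2$, the exponential disappears. Enlarging the pooling region and sorting batches by class can each move training across this threshold.

We have not treated the critical case $\kappa=1$ or general pairs of key patterns. The analysis also relies on the linear loss and the fixed second layer, which let each filter be studied separately. Whether a similar transition occurs when the filters interact remains open.

## Appendix

### Notations

We write $E_t$ for expectation given the history up to step $t$, and a prime on $\alpha,v,r,w$ or $Y$ for its value at the next step. In the large-size regime, inequalities are asserted far enough along the sequence. Unnamed constants $c,C$ do not depend on the parameters $K,L$ used below.

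Replacing $(p,y)$ by $(ap,ay)$, we may assume $a=1$ when studying one filter. For clean data, ties and the events $v_t=0$ or $\alpha_t=0$ have probability zero. Put $\hat v=v/r$ and $q(z)=P\{M<z\}$.

In the $j$-th example of a batch, let $\xi_j$ be the non-key pattern with the largest inner product with $\hat v$, and let $M_j=\langle\xi_j,\hat v\rangle$. The indicator that the key pattern is activated is $I_j=\mathbf 1\{y_j\alpha>0,\ M_j<|\alpha|/r\}$. Define
$$J=\frac1b\sum_jI_j,\qquad g=\frac1b\sum_jy_j\xi_j\mathbf 1\{M_j>0\},\qquad D=\frac1b\sum_jI_jy_j\xi_j\mathbf 1\{M_j>0\}.$$
One step of SGD is exactly
$$\alpha'=\alpha+\eta J,\qquad v'=v+\eta(g-D),\qquad\text{with } E_tJ=\tfrac12q(|\alpha|/r).\tag{1}$$
Given all $y_j$ and $M_j$, the vectors $\xi_j-M_j\hat v$ are independent and centered, with squared norms $1-M_j^2$. Hence
$$E_tg=0,\qquad E_t\langle g,\hat v\rangle^2=\rho^2,\qquad E_t\|g\|^2=s^2.$$
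Directly from the definitions,
$$\|g\|\le1,\quad \|g-D\|\le1-J,\quad\|D\|\le J,\quad 0\le\operatorname{sgn}(\alpha)\langle D,v\rangle\le|\alpha|J.\tag{2}$$
In particular $\big|\|g-D\|^2-\|g\|^2\big|\le2J$, and so
$$\big|\,r'^2-\|v+\eta g\|^2+2\eta\langle D,v\rangle\big|\le2\eta^2J.\tag{3}$$

If the key pattern is deleted from a test input, the output is independent of the label. The deletion changes the output only if some filter activates the key pattern. Therefore
$$\text{accuracy}\le\tfrac12+\sum_{i=1}^hq(|\alpha_i|/r_i).\tag{4}$$

### Proofs for Section 2

Let $\Xi$ be one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Its density is $c_d(1-x^2)^{(d-4)/2}$, where $\sqrt{(d-3)/2\pi}\le c_d\le\sqrt{d/2\pi}$.

**Proof of Proposition 1.** Let $\chi(u)=(1-e^{-2u/(d-2)})^{1/2}$. A change of variables gives
$$P\{\Xi>\chi(u)\}=\frac{c_d}{d-2}\int_u^\infty\frac{e^{-x}}{\chi(x)}\,dx .$$
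Since $\chi$ is increasing, this is at most $e^{-u}P\{\Xi>0\}$. Since $\chi(x)\le\sqrt{2x/(d-2)}$, it is at least $ce^{-u}/\sqrt{1+u}$.

Write $M_+=\chi(U)$. The upper bound gives $P\{U>\log k+x\}\le e^{-x}$ for $x>0$. The lower bound gives $P\{U\le(1-x)\log k\}\to0$ for fixed $x\in(0,1)$. Thus $U/\log k\to1$ in $L^2$.

Put $u_0=\frac{d-2}{d}\log k$ and $m=\chi(u_0)=(1-k^{-2/d})^{1/2}$. The function $\chi$ is concave and increasing with $\chi(0)=0$, so $|M_+/m-1|\le|U/u_0-1|$. Hence $M_+/m\to1$ in $L^2$, and
$$b\rho^2=(1+o(1))\lambda m^2+o(1),\qquad b(s^2-\rho^2)=1-m^2+o(1).$$
Since $\log k=O(d)$, the quantity $1-m^2$ is bounded away from zero. Also $\lambda m^2/(1-m^2)\to\kappa$. All the claims follow. ∎

### Proofs for Section 3

**Lemma 1 (Activation Probability).** In the large-size regime:

(a) for each $A>0$ there is $c_A>0$ with $q(A/\sqrt d)\le e^{-c_Ak}$;

(b) $q(1/(k\sqrt d))\le2^{3-k}$;

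(c) there is $c_0>0$ with $q(z)\ge2^{1-k}\exp(c_0k\min\{z\sqrt d,1\})$ for all $z\ge0$.

**Proof.** We have $q(z)=P\{\Xi<z\}^{k-1}$. Part (a) holds because $\sqrt d\,\Xi$ converges to a standard Gaussian. Part (b) follows from $P\{\Xi<z\}\le\frac12(1+z\sqrt d)$. Part (c) holds because the density is at least $c\sqrt d$ on $[0,1/\sqrt d]$. ∎

**Lemma 2 (Radial Expansion).** Let $r=\|v\|\ge4\eta$. Let $g$ be any centered random vector with $\|g\|\le2$, and write $\rho^2=E\langle g,\hat v\rangle^2>0$ and $s^2=E\|g\|^2=\delta\rho^2$. For $\phi\in C^3(0,\infty)$,
$$E\phi(\|v+\eta g\|)=\phi(r)+\frac{\eta^2\rho^2}{2}\Big(\phi''(r)+\frac{\delta-1}{r}\phi'(r)\Big)+\mathcal E,$$
where $|\mathcal E|\le C\eta^3s^2\max_{1\le j\le3}\sup_{[r/2,2r]}r^{j-3}|\phi^{(j)}|$ and $C$ is absolute. In particular, for $|\gamma|\le1$,
$$E\|v+\eta g\|^\gamma=r^\gamma+\frac\gamma2\eta^2s^2r^{\gamma-2}\Big(1-\frac{2-\gamma}{\delta}+O(\eta/r)\Big).\tag{5}$$

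**Proof.** The Hessian of $v\mapsto\phi(\|v\|)$ is $\phi''\hat v\hat v^\top+(\phi'/r)(I-\hat v\hat v^\top)$. Its third derivative along a unit vector is at most $C(|\phi'''|+|\phi''|/r+|\phi'|/r^2)$ in absolute value. Apply Taylor's formula and $E\|g\|^3\le2s^2$. ∎

Let $Y=r^2+\min\{\alpha,0\}^2$, the squared distance from a filter to the ray through its key pattern.

**Lemma 3 (Growth of the Useless Part).** For every stopping time $\sigma\le t$,
$$EY_\sigma\le1+\eta^2t\qquad\text{and}\qquad EY_\sigma\le1+\eta^2s^2t+3\eta E(\alpha_\sigma-\alpha_0).$$

**Proof.** If $\alpha>0$, then $Y'=r'^2$ and $\langle D,v\rangle\ge0$. If $\alpha<0$, then $Y'\le\alpha'^2+r'^2$ and $\alpha J-\langle D,v\rangle\le0$. In both cases,
$$Y'\le Y+2\eta\langle g,v\rangle+\eta^2\big(J^2+\|g-D\|^2\big).$$
By (2), the last bracket is at most $\min\{1,\|g\|^2+3J\}$. Sum up to $\sigma$ and take expectations, using $Y_0\le1$ and (1). ∎

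**Lemma 4 (From Alignment to Accuracy).** Let $L\ge2$ and $t\ge\eta^{-2}$. Choose one filter of each sign on the basis of the initialization. Consider the event that each of them satisfies $r\le\alpha/2$ and $\alpha\ge4L\eta$ at some step not later than $t/2$, and yet the accuracy is below $1$ at some step $n\ge t$. This event has probability at most $2e^{-2L}+384h^2/t$.

**Proof.** (a) *The chosen filters stay aligned.* Let $\sigma$ be the first step at which a chosen filter satisfies the two inequalities. Let $\pi_l$ be the fraction of batch $\sigma+l$ whose label equals the filter's sign. The $\pi_l$ are i.i.d. in $[0,1]$ with mean $\frac12$. By Hoeffding's lemma, $\exp(-2\sum_{l\le u}(\pi_l-\frac14))$ is a supermartingale. So, with probability at least $1-e^{-2L}$,
$$\textstyle\sum_{l\le u}\pi_l\ge u/4-L\quad\text{for all }u.\tag{6}$$
While $\alpha>r$, every example with the filter's label activates the key pattern. Every other example contributes an update whose inner product with $v$ is nonpositive. Thus $J=\pi_l$, and $r^2$ grows by at most $\eta^2$ per step. By induction,
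$$\alpha_{\sigma+u}-r_{\sigma+u}\ge\alpha_\sigma/2+\eta(u/4-\sqrt u-L)\ge\eta(L-1)>0,$$
and $\alpha_{\sigma+u}\ge\eta u/4$. If $\sigma\le t/2$, then $\alpha_n\ge\eta n/8$ for all $n\ge t$.

(b) *Wrong responses stay small.* A filter responds by at most $\sqrt Y$ to an example of the opposite label. Lemma 3, stopped at the first crossing, gives for $u\ge t$
$$P\Big\{\max_{n\le2u}\sum_iY_{i,n}\ge\frac{\eta^2u^2}{64h}\Big\}\le\frac{64h^2(1+2\eta^2u)}{\eta^2u^2}\le\frac{192h^2}{u}.$$
Sum this over $u=t,2t,4t,\dots$. Outside an event of probability $384h^2/t$, Cauchy–Schwarz gives $\sum_i\sqrt{Y_{i,n}}<\eta n/8$ for all $n\ge t$. The chosen filter of sign $y$ responds by at least $\eta n/8$, so $yF(x)>0$. ∎

The next lemma is stated abstractly so that it also applies to noisy data.

**Lemma 5 (Return Time).** Fix $\delta_0,\gamma$ as in Theorem 1. There is $C=C(\delta_0,\gamma)$ with the following property. Let $v_t$ and $A_t$ be adapted processes with given initial values, $A_0\ge C\eta$ and $0\le A_{t+1}-A_t\le\eta$. Let $\sigma$ be a stopping time. Suppose that on $\{t<\sigma\}$,
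$$r_t\ge A_t/4,\qquad r_{t+1}^2\le\|v_t+\eta g_t\|^2+2\eta(A_{t+1}-A_t),$$
where
$$\|g_t\|\le2,\quad E_tg_t=0,\quad E_t\langle g_t,\hat v_t\rangle^2\ge\rho_0^2,\quad E_t\|g_t\|^2\le\delta_0E_t\langle g_t,\hat v_t\rangle^2.$$
Then $P\{\sigma>t\}\le C\big(r_0/(\eta\rho_0\sqrt t)\big)^\gamma$ for all integers $t\ge1$.

**Proof.** We may assume $\sigma>0$, so that $A_0\le4r_0$. For $n<\sigma$ we have $\|v_n+\eta g_n\|\ge r_n/2\ge A_{n+1}/16$. Concavity of $x^{\gamma/2}$ gives
$$r_{n+1}^\gamma\le\|v_n+\eta g_n\|^\gamma+C\eta A_{n+1}^{\gamma-2}(A_{n+1}-A_n).$$
Since $\gamma<1$, the last terms sum along every path to at most $C\eta\int_{A_0}^\infty x^{\gamma-2}dx\le Cr_0^\gamma$. Since $\delta_0<2-\gamma$ and $\eta/r_n$ is small, (5) gives
$$E_n\|v_n+\eta g_n\|^\gamma\le r_n^\gamma-c\eta^2\rho_0^2r_n^{\gamma-2}.$$
Put $R=\eta\rho_0\sqrt t$. Let $\zeta$ be the minimum of $\sigma$, $t$, and the first step with $r\ge R$. Summing up to $\zeta$ yields
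$$E\big[r_\zeta^\gamma+cR^\gamma\zeta/t\big]\le Cr_0^\gamma .$$
On $\{\sigma>t\}$, either $r_\zeta\ge R$ or $\zeta=t$. The left side is therefore at least $\min\{1,c\}R^\gamma P\{\sigma>t\}$. ∎

**Proof of Theorem 1.** (1) Apply Lemma 5 with $A_t=\alpha_t$, $\sigma=\tau$ and $\rho_0=\rho$. Its hypotheses follow from (1)–(3), because $\alpha_t$ stays positive.

(2) The variable $\alpha_0$ is symmetric, independent of $a$, and has density at most $\sqrt{d/2\pi}$. Hence $P\{\alpha_0\ge1/(2\sqrt d)\}\ge\frac14$. With probability at least $1-2(7/8)^h$, there is such a filter of each sign. Let $t$ be the stated lower limit. By part (1), both filters have $\tau\le t/2$ except with probability $\omega/2$, once $C$ is large. Lemma 4 with $L=1/(8\eta\sqrt d)$ bounds the remaining failure probability by $\omega/2$. ∎

**Proof of Theorem 2.** Since $\sqrt d\,\alpha_0$ converges to a Gaussian, it suffices to prove the limit uniformly for $\sqrt d\,\alpha_0\in[1/A,A]$, with $A$ fixed. Then $r_0\to1$ and $\alpha_0/\eta\to\infty$. Put $\Delta=\eta^2\rho^2$. By Proposition 1, $\Delta\to0$, $\Delta\ge e^{-o(k)}$ and $\delta\to2-2\nu$.

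(a) *A test function.* Fix $\beta>0$ and let
$$\phi(r)=E\,e^{-\beta r^2/(2\Gamma_\nu)}=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u-\beta r^2/(2u)}\,du .$$
The $u$-derivative of the integrand has integral zero. Differentiating under the integral sign, this identity becomes
$$\phi''+\frac{1-2\nu}{r}\phi'=2\beta\phi .$$
Moreover $r^j\phi^{(j)}(r)$ is bounded for $j\le3$, because $\phi$ is a mixture of dilations of $e^{-r^2}$.

(b) *Reaching a fixed level.* Fix $\theta\in(0,1)$. Let $\sigma$ be the first step with $r\le\theta$ or $\alpha\ne\alpha_0$. For $t<\sigma$, Lemma 1(a) bounds the conditional probability of $J>0$ by $b\,q(A/(\theta\sqrt d))=o(\Delta)$. When $J=0$ we have $v'=v+\eta g$. So Lemma 2 gives, uniformly on $\{t<\sigma\}$,
$$e^{-\beta\Delta}E_t\phi(r_{t+1})=\phi(r_t)+o(\Delta).$$
Sum these estimates with the weights $e^{-\beta\Delta t}$, whose total is $O(1/\Delta)$. We obtain
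$$E[e^{-\beta\Delta\sigma}\phi(r_\sigma)]=\phi(1)+o(1),\qquad E[e^{-\beta\Delta\sigma};\,\alpha_\sigma\ne\alpha_0]=o(1),$$
where the event $\sigma=\infty$ contributes zero. If $\alpha_\sigma=\alpha_0$, then $r_\sigma\in[\theta-\eta,\theta]$. Hence $Ee^{-\beta\Delta\sigma}\to\phi(1)/\phi(\theta)$.

(c) *The remaining time.* Since $\alpha_0\to0$, we have $\tau\ge\sigma$. On $\{\alpha_\sigma=\alpha_0\}$, Theorem 1(1) bounds the conditional probability of $\Delta(\tau-\sigma)>\theta$ by $C\theta^{\gamma/2}$, for a fixed $\gamma\in(0,2\nu)$. Letting $\theta\to0$ gives $Ee^{-\beta\Delta\tau}\to\phi(1)$. This is the Laplace transform of $1/(2\Gamma_\nu)$. ∎

**Proof of Theorem 3(1).** By Proposition 1, $c/b\le s^2\le2/b$, and we can fix $\gamma\in(0,1]$ with $\delta\ge2+2\gamma$. Consider one filter and a large constant $L$. Except with probability $L^{-2}$, we have $|\alpha_0|\le L/\sqrt d$; assume this. Let $c_1$ be the constant of Lemma 1(a) for $A=L^2$, and put
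$$t_1=\lceil e^{c_1k/2}\rceil,\qquad t_2=\lfloor t_*/K\rfloor,\qquad B(t)=1+8\eta2^{-k}t .$$
Call step $t$ *slow* if the following conditions hold:

- (i) $r_t\ge1/L$;
- (ii) if $t\le t_1$, then $\alpha_t=\alpha_0$;
- (iii) if $t>t_1$, then $|\alpha_t|\le B(t)$;
- (iv) if $t>t_1$, then $r_t\ge k\sqrt d\,B(t)$.

Let $\zeta$ be the minimum of $t_2$ and the first step that is not slow. Write $q_t=q(|\alpha_t|/r_t)$. At a slow step, Lemma 1 gives $q_t\le e^{-c_1k}$ if $t\le t_1$, and $q_t\le2^{3-k}$ otherwise.

(a) *The key pattern has a negligible effect on $r$.* For $t<\zeta$ we claim that
$$(|\alpha_t|+\eta)\,q_t=o(\eta s^2).$$
For $t\le t_1$, this holds because $\eta s^2\ge e^{-o(k)}$. For $t>t_1$, the left side is at most $2^{4-k}+64\eta/(bk^2d)=o(\eta/b)$.

By (1)–(3), it follows that $E_t\big|r'^2-\|v+\eta g\|^2\big|=o(\eta^2s^2)$. Both $r'$ and $\|v+\eta g\|$ lie within $\eta$ of $r\ge1/L$. So their $(-\gamma)$-th powers differ in expectation by $o(\eta^2s^2r^{-\gamma-2})$. In (5) with exponent $-\gamma$, the bracket is at least $\gamma/4-o(1)$. Therefore, for $t<\zeta$,
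$$E_t\,r_{t+1}^{-\gamma}\le r_t^{-\gamma},\qquad E_t\,r_{t+1}^2\ge r_t^2+\tfrac12\eta^2s^2.\tag{7}$$
We now bound the probability that each condition fails at step $\zeta$.

(b) *Conditions (i)–(iii).* By (7) and the maximal inequality for nonnegative supermartingales, (i) fails with probability at most $(Lr_0)^{-\gamma}\le2L^{-\gamma}$. Condition (ii) fails with probability at most $bt_1e^{-c_1k}=o(1)$.

For $t_1<n<\zeta$ we have $E_ne^{J_n}\le1+2E_nJ_n\le\exp(2^{3-k})$. The same maximal inequality shows that, except with probability $e^{-1/(2\eta)}=o(1)$,
$$\sum_{t_1<n<t}J_n\le2^{3-k}t+\frac1{2\eta}\qquad\text{for all }t\le\zeta .$$
Since $|\alpha_0|+\eta\le\frac12$, this gives (iii).

(c) *Condition (iv).* For $u=2^lt_1\le t_2$ with $l\ge0$, put
$$x_u=\frac{k\sqrt d\,B(2u)}{\eta s\sqrt u}\le\frac{e^{o(k)}}{\sqrt u}+C\sqrt{u/t_*}.$$
A failure of (iv) during $[u,2u]$ requires $r_t<x_u\eta s\sqrt u$ for some $t\in[u,\zeta]$. We show that this has probability at most $9x_u^{\gamma/2}$. We may assume $x_u<1$.

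Put $R=\sqrt{x_u}\,\eta s\sqrt u$, which is at least $1$, and let $\sigma$ be the first step with $r\ge R$. The second inequality in (7) gives
$$E\min\{\sigma,\zeta\}\le\frac{2(R+\eta)^2}{\eta^2s^2}\le8x_uu .$$
So $\min\{\sigma,\zeta\}\ge u$ has probability at most $8x_u$. Otherwise the event in question requires $\sigma<u\le\zeta$, followed by a fall of $r$ from at least $R$ to below $\sqrt{x_u}R$. By the first inequality in (7), this has probability at most $x_u^{\gamma/2}$. The claim follows.

Summing two geometric series over $u$, condition (iv) fails with probability at most $o(1)+CK^{-\gamma/4}$.

(d) *Accuracy.* Choose $L$ large and then $K$ large. With probability at least $1-\omega$, all steps up to $t_2$ are slow for all $h$ filters. At these steps $|\alpha_t|/r_t\le L^2/\sqrt d$, and (4) bounds the accuracy by $\frac12+h\max\{e^{-c_1k},2^{3-k}\}$. Enlarging $K$ gives the statement. ∎

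**Proof of Theorem 3(2).** With probability $1-2^{1-h}$ both signs occur. Choose one filter of each sign, and consider either one. Let $t=\lceil Kt_*\rceil$ and $R=L\eta s\sqrt t$, so that $R=2^{k+o(k)}$. Let $\sigma$ be the minimum of $t$ and the first step with $r>R$ or $\alpha\ge2R$.

(a) *The useless part stays below $R$.* Lemma 3 gives $EY_\sigma\le1+R^2/L^2+3\eta(2R+2)\le2R^2/L^2$. Hence $P\{r_\sigma>R\}\le2/L^2$.

(b) *The useful part reaches $2R$.* Before $\sigma$, Lemma 1(c) gives $E_nJ_n\ge\psi(\alpha_n)$, where
$$\psi(x)=2^{-k}\exp\big(c_0k\min\{x_+\sqrt d/R,\,1\}\big).$$
Put $\Psi(\alpha)=\int_{-1}^\alpha dx/\psi(x-\eta)$. Since $\psi$ is nondecreasing and $J\le1$, we have $\Psi(\alpha')-\Psi(\alpha)\ge\eta J/\psi(\alpha)$. Thus $\Psi$ gains at least $\eta$ per step in expectation, and
$$\eta E\sigma\le\Psi(2R+\eta)\le2^k\Big(2+\frac{R}{c_0k\sqrt d}+2Re^{-c_0k}\Big)\le\frac{C2^kR}{k\sqrt d}.$$
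Using $s^2\le2/b$, we get $E\sigma\le CL\sqrt{t\,t_*}$. Hence $P\{\sigma>t/2\}\le CL/\sqrt K$.

(c) *Accuracy.* Outside these two events, $\sigma\le t/2$ and $\alpha_\sigma\ge2R\ge2r_\sigma$. Since $R\to\infty$, Lemma 4 applies with its parameter equal to $1/\eta$, and its failure probability is $o(1)$. Choose $L$ large and then $K$ large. ∎

**Proof of Proposition 2.** For $L$ large, all filters have $|\alpha_0|\le L/\sqrt d$ with probability at least $1-\omega$. By (1) and (2), a population gradient step has norm at most $\eta q(|\alpha|/r)$. While $|\alpha|\le2L/\sqrt d$ and $r\ge\frac12$, Lemma 1(a) bounds both this norm and $q(|\alpha|/r)$ by $e^{-c_{4L}k}$. These inequalities therefore persist for $e^{c_{4L}k}/\sqrt d$ steps. Now use (4) and $\log d=o(k)$. ∎

### Proofs for Section 4

**Proof of Theorem 4.** Let $t=\lceil K/\eta^2\rceil$. The first $t$ draws from $S$ repeat an index with probability at most $t^2/|S|=o(1)$, so it suffices to treat fresh examples. As in Theorem 1, with probability at least $1-2(7/8)^h$ we can choose a filter of each sign with $\alpha_0\ge1/(2\sqrt d)$.

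Let $G$ be the perturbed non-key pattern with the largest response, or $G=0$ if no such response is positive. Ties among non-key patterns are broken by their order. Then $G$ is independent of $y$, and $\langle G,v\rangle\ge-\epsilon|\alpha|$. The step is $\eta p$ if the key pattern is activated, and $\eta yG$ otherwise. We continue to compute $M$ from the unperturbed patterns.

(a) *The chosen filters align.* In this part, replace $G$ by $0$ in the update whenever $M\le5\epsilon$. By Lemma 1(a), this changes the first $t$ steps with probability $o(1)$. Let $\sigma$ be the first step with $r\le\alpha/2$ or $\alpha<\alpha_0/2$.

Before $\sigma$ we have $0<\alpha<2r$. If $M>5\epsilon$, then $\langle G,w\rangle\ge r(M-3\epsilon)$, and hence $\langle G,\hat v\rangle\ge M-5\epsilon$. Let $g$ be the projection of $yG$ onto $p^\perp$. It is centered, has norm at most $1+\epsilon$, and has radial second moment at least $\rho^2-10\epsilon$. Here $\rho^2\to\kappa/(1+\kappa)>\frac12$.

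If the key pattern is activated, then $y=1$ and $r'=r\le\|v+\eta g\|$. Otherwise $r'=\|v+\eta g\|$. So Lemma 5 applies with $A_n\equiv\alpha_0$ and some fixed $\gamma>0$, giving $P\{\sigma>t/2\}\le CK^{-\gamma/2}$.

Also, $\alpha_n-\alpha_0$ is bounded below by the martingale $\eta\sum y\langle G,p\rangle$. By Kolmogorov's inequality, this falls below $-\alpha_0/2$ by step $t$ with probability at most $4\eta^2\epsilon^2t/\alpha_0^2=o(1)$. Outside these events,
$$\sigma\le t/2,\qquad r_\sigma\le\alpha_\sigma/2,\qquad \alpha_\sigma/\eta\ge\alpha_0/(2\eta)\to\infty .$$

(b) *They stay aligned.* With probability $1-o(1)$, (6) holds with $L=\alpha_\sigma/(20\eta)$. Put $B_u=\alpha_\sigma+\eta u/4$. We show by induction that
$$0.9B_u\le\alpha_{\sigma+u}\le4B_u,\qquad r_{\sigma+u}\le0.6B_u .$$
While these bounds hold, non-key responses are at most $(1+\epsilon)r+\epsilon\alpha<\alpha$. So every example with the filter's label activates the key pattern. Any other example changes $\alpha$ by at most $\epsilon\eta$ and increases $r^2$ by at most $2\epsilon\eta\alpha+4\eta^2$. Hence
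$$4B_u\ge\alpha_{\sigma+u}\ge0.95\alpha_\sigma+(\tfrac14-\epsilon)\eta u,\qquad r_{\sigma+u}^2\le B_u^2\Big(\frac14+32\epsilon+\frac{16\eta}{\alpha_\sigma}\Big),$$
which closes the induction. In particular $\alpha_t\ge\eta t/10$.

(c) *Accuracy.* For any filter, let $z=v+\min\{\alpha,0\}p$, so that $Y=\|z\|^2$ and $Y'\le\|z+w'-w\|^2$. We have
$$\langle w'-w,z\rangle\le\eta y\langle G,z\rangle+\epsilon\eta|\alpha|.$$
This is immediate if the key pattern is not activated. If it is activated and $\alpha>0$, use $y=1$ and $\langle G,v\rangle\ge-\epsilon\alpha$. If it is activated and $\alpha<0$, use $y=-1$ and $\langle G,w\rangle\le|\alpha|$.

The first term on the right is centered, and $|\alpha|\le2\eta t$ up to step $t$. Therefore
$$EY_t\le1+4\eta^2t+4\epsilon\eta^2t^2=o(\eta^2t^2).$$
A filter responds by at most $2\sqrt{Y_t}+\epsilon|\alpha_t|$ to any example of the opposite label. With probability $1-o(1)$, these bounds sum over the $h$ filters to less than $\eta t/10$. Together with (b), this gives accuracy $1$. Taking $K$ large completes the proof. ∎
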